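# Asymptotically Optimal Mistake Bounds for Efficient Online Label Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online label ranking a learner orders $k$ labels and errs unless all the relevant ones come first. Shalev-Shwartz and Singer showed that $\lambda$ times the number of mistakes is at most the complexity of any competitor plus $C$ times its hinge loss, where $\lambda=\gamma C-C^2/2$ and $\gamma$ is the margin. We determine the best such trade-off for randomized learners, for all $C$ at once, up to a factor in the complexity term. The factor is at most $3$ for every $k$ and tends to $1$ as $k$ grows. Our algorithms run in polynomial time under the original assumptions. They keep the dual ascent framework and replace the sorted prediction by a random chain of label sets. For separable data the bound is halved, which is optimal for every $k$. For noisy data we obtain the sharp leading constant of the excess over the competitor's loss, as well as an asymptotically optimal bound on this excess that does not grow with the loss.

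## 1 Introduction and Problem Setting

A label ranker receives an instance and lists a fixed set of labels from the most relevant to the least. Think of a photo archive that suggests tags for each new picture. The user reads the list from the top, and is well served if every suitable tag appears before the first unsuitable one. Since the user decides where to stop, one list serves a whole chain of nested tag sets. It cannot serve two sets of which neither contains the other. We show that this tension between chains and antichains determines the best achievable mistake bound.

Online label rankers of the Perceptron and passive-aggressive types appear in [4, 3], and updates that average several constraints appear in [1]. The work closest to ours is that of Shalev-Shwartz and Singer [14], who derived a single mistake bound for additive and multiplicative updates by dual ascent. For separable data with one relevant label and the squared norm, their bound is that of the multiclass Perceptron, for which a deterministic lower bound within a factor of two is given in [2].

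Van der Hoeven [15] later showed that randomized predictions remove the square-root term from multiclass hinge-loss bounds, at a price linear in $k$. Extensions and lower bounds were given in [16]. We borrow from this work the idea of paying for updates out of the gap between the surrogate loss and the probability of a mistake. The structured versions of the idea [11, 10] measure the competitor by other surrogates, such as smooth Fenchel–Young losses, and give no bound for the ranking hinge loss with arbitrary relevant sets. Raman, Subedi and Tewari [8] characterize learnability under our notion of mistake by combinatorial dimensions. We know of no earlier dimension-free improvement of the trade-off of [14] for the general problem.

We now describe the setting. Let $[k]=\{1,\dots,k\}$ be the labels, with $k\ge2$. On trial $t\in[m]$ the learner receives $\mathbf x^t\in\mathbb R^n$, predicts a ranking, and then sees the relevant set $Y^t\subseteq[k]$. A ranking is *correct for* $Y$ if it places every label of $Y$ strictly above every other label. Otherwise it *errs on* $Y$. No ranking errs on $\emptyset$ or $[k]$, so we exclude these two sets as feedback. Let $M$ be the number of mistakes.

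A competitor is a tuple $\bar{\boldsymbol\omega}=(\boldsymbol\omega_1,\dots,\boldsymbol\omega_k)\in\Omega^k$, where $\Omega\subseteq\mathbb R^n$. Its hinge loss at margin $\gamma>0$ is
$$
\ell^\gamma(\bar{\boldsymbol\omega};(\mathbf x,Y))=\max_{r\in Y,\,s\notin Y}\big[\gamma-\langle\boldsymbol\omega_r-\boldsymbol\omega_s,\mathbf x\rangle\big]_+ .
$$
Its complexity is $\mathbf F(\bar{\boldsymbol\omega})=\sum_rF(\boldsymbol\omega_r)$, where $F$ is convex and $\inf_\Omega F=0$. As in [14], we assume throughout that the conjugate $G(\boldsymbol\theta)=\sup_{\boldsymbol\omega\in\Omega}\langle\boldsymbol\omega,\boldsymbol\theta\rangle-F(\boldsymbol\omega)$ is twice differentiable, with
$$
\langle\mathbf x^t,\nabla^2G(\boldsymbol\theta)\,\mathbf x^t\rangle\le\tfrac12\qquad\text{for all }\boldsymbol\theta\text{ and }t. \tag{1}
$$
After scaling the instances, this covers both the squared norm and the relative entropy. By the *Euclidean case* we mean $\Omega=\mathbb R^n$, $F=\frac12\|\cdot\|^2$ and $\|\mathbf x^t\|^2\le\frac12$, with $n$ unrestricted.

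An algorithm is *$(\lambda,C)$-competitive* if, for every sequence of examples and every competitor,
$$
\lambda\,\mathbb E[M]\le\mathbf F(\bar{\boldsymbol\omega})+C\sum_{t=1}^m\ell^\gamma(\bar{\boldsymbol\omega};(\mathbf x^t,Y^t)). \tag{2}
$$
The expectation is over the algorithm's random choices. For $v>0$ define
$$
\phi(v)=\max_{0\le\tau\le C}\Big(\gamma\tau-\frac{v\tau^2}4\Big)=
\begin{cases}\gamma C-vC^2/4,&vC\le2\gamma,\\ \gamma^2/v,&vC>2\gamma.\end{cases}
$$
The main result of [14] is (2) with $\lambda=\gamma C-C^2/2$, which is at most $\phi(2)$.

Let $h=\lfloor k/2\rfloor$, $N_a=\binom ka$ and $v_a=\frac1a+\frac1{k-a}$. Note that $v_1\ge\dots\ge v_h\ge4/k$. For $\kappa\ge1$ put
$$
\Lambda_\kappa(C)=\min_{1\le a\le h}\ \frac{\phi(\kappa v_a)}{1-1/N_a}. \tag{3}
$$
Since $\Lambda_\kappa(C)=\Lambda_1(\kappa C)/\kappa$, passing from $\Lambda_1$ to $\Lambda_\kappa$ amounts to multiplying the complexity term in (2) by $\kappa$. The term $a=1$ shows that $\Lambda_\kappa(C)\le\gamma^2/\kappa$.

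**Theorem 1** *Let $k\ge2$ and $C,\gamma>0$.*

*(a) A polynomial-time algorithm is $(\phi(1),C)$-competitive.*

*(b) An algorithm that takes $O(k\log k)$ time per trial, besides computing scores and updating weights, is $(\lambda,C)$-competitive with $\lambda\ge\max\{\phi(2),\Lambda_3(C)\}$.*

*(c) For every $\varepsilon\in(0,1]$ there is $k_0$, depending only on $\varepsilon$, such that for $k\ge k_0$ a polynomial-time algorithm is $(\Lambda_{1+\varepsilon}(C),C)$-competitive. The degree of the polynomial does not depend on $\varepsilon$.*

*(d) In the Euclidean case, every $(\lambda,C)$-competitive algorithm has $\lambda\le\Lambda_1(C)$. Every deterministic one has $\lambda\le\phi(2)$.*

Parts (c) and (d) identify $\Lambda_1$ as the asymptotically optimal trade-off, uniformly in $C$. For $C\ge2\gamma$, parts (a) and (d) give the exact optimum $\lambda=\gamma^2$ for every $k$. Part (d) also shows that any improvement over $\phi(2)$ requires randomization.

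We do not determine the exact optimum for fixed $k$ and small $C$, and our $k_0$ is very large. For moderate $k$, the relevant algorithms are those of (a) and (b).

## 2 Randomized Ranking by Dual Ascent

We first reduce (2) to a condition on a single trial. Let $Z_Y\subset\mathbb R^k$ be the convex hull of the vectors $\mathbf e_r-\mathbf e_s$ with $r\in Y$ and $s\notin Y$. Equivalently, $Z_Y$ consists of the differences between a probability vector on $Y$ and one on its complement.

The learner keeps vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_k$, initially zero. On trial $t$ it computes the scores $\rho_r=\langle\nabla G(\boldsymbol\theta_r),\mathbf x^t\rangle$, and a *prediction rule* turns $\boldsymbol\rho$ into a random ranking. Define
$$
\Delta(Y)=\max_{0\le\tau\le C,\ \mathbf z\in Z_Y}\ \tau\big(\gamma-\langle\boldsymbol\rho,\mathbf z\rangle\big)-\frac{\tau^2}4\|\mathbf z\|^2\ \ge0 . \tag{4}
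$$
After seeing $Y^t$, the learner takes a maximizer $(\tau_t,\mathbf z^t)$ for $Y^t$ and adds $\tau_tz^t_r\mathbf x^t$ to each $\boldsymbol\theta_r$. We say that a rule *attains* $\lambda$ if
$$
\lambda\cdot\Pr[\text{the ranking errs on }Y]\le\Delta(Y)\qquad\text{for all }\boldsymbol\rho\text{ and }Y. \tag{5}
$$
The following lemma is the weak duality argument of [14], with probabilities in place of mistake indicators.

**Lemma 1** *If the prediction rule attains $\lambda$, the algorithm is $(\lambda,C)$-competitive.*

**Proof** The dual value $\mathcal D=\gamma\sum_t\tau_t-\sum_rG(\boldsymbol\theta_r)$ starts at zero. By (1) and Taylor's theorem, $G(\boldsymbol\theta_r+\alpha\mathbf x^t)\le G(\boldsymbol\theta_r)+\alpha\rho_r+\alpha^2/4$. Hence trial $t$ increases $\mathcal D$ by at least $\Delta(Y^t)$, and the final value is at least $\lambda\,\mathbb E[M]$. On the other hand, $G(\boldsymbol\theta_r)\ge\langle\boldsymbol\omega_r,\boldsymbol\theta_r\rangle-F(\boldsymbol\omega_r)$ gives
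$$
\mathcal D\le\mathbf F(\bar{\boldsymbol\omega})+\sum_t\tau_t\Big(\gamma-\sum_rz^t_r\langle\boldsymbol\omega_r,\mathbf x^t\rangle\Big).
$$
Since $\mathbf z^t\in Z_{Y^t}$ and $0\le\tau_t\le C$, summand $t$ is at most $C$ times the hinge loss on trial $t$. ■

From now on we fix a trial and rename the labels so that $\rho_1\ge\dots\ge\rho_k$. Our rules are built from three tools.

**Chains and antichains** For every chain of nested sets there is a ranking correct for all its members. An *antichain* is a family in which no set contains another. The weighted form of Dilworth's theorem [12, Ch. 14] therefore reads as follows.

> Let the members of a family $\mathcal H$ of subsets of $[k]$ have weights $w(Y)\ge0$, and suppose that every antichain in $\mathcal H$ has total weight at most $\mu$, where $\mu>0$. Then some random ranking is correct for each $Y\in\mathcal H$ with probability at least $w(Y)/\mu$. Its distribution can be found by a minimum flow computation, in time polynomial in $|\mathcal H|$ and $k$.

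To bound the weight of an antichain, we choose update directions that cancel. The degree count below is the one used in the classical proof of Mantel's theorem.

**Lemma 2** *Let $\mathcal A$ be an antichain of $J\ge2$ sets. There are $\mathbf z_Y\in Z_Y$, $Y\in\mathcal A$, such that*
$$
\sum_Y\mathbf z_Y=\mathbf 0\qquad\text{and}\qquad\sum_Y\|\mathbf z_Y\|^2\le\frac{J^2}{J-1}.
$$
*These vectors vanish at every label on which all members of $\mathcal A$ agree.*

**Proof** For each ordered pair of distinct members choose a label $r(Y,Y')\in Y\setminus Y'$, and put
$$
\mathbf z_Y=\frac1{J-1}\sum_{Y'\ne Y}\big(\mathbf e_{r(Y,Y')}-\mathbf e_{r(Y',Y)}\big).
$$
Only the norm bound needs an argument. For each label $r$, form a graph on $\mathcal A$ that joins $Y$ and $Y'$ when $r(Y,Y')=r$. Coordinate $r$ of $\mathbf z_Y$ has absolute value $\deg_r(Y)/(J-1)$. The graph is bipartite, because each edge joins a set containing $r$ to one that does not. So the degrees at the two ends of an edge sum to at most $J$. Summing over edges shows that $\sum_Y\deg_r(Y)^2$ is at most $J$ times the number of edges. The $k$ graphs have $J(J-1)$ edges in total, and the bound follows. ■

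**Bracketing** Write $Y$ as a binary word of length $k$. Read $0$ as an opening bracket and $1$ as a closing bracket, and match brackets as usual. Let $\nu(Y)$ be the number of matched pairs. The unmatched symbols read $1\cdots10\cdots0$, and replacing them by any other word of this form leaves the matching unchanged. Thus the sets with a given matching of $j$ pairs form a chain, with one member of each size $j,\dots,k-j$. These are the *bracket chains* of Greene and Kleitman [5].

For $a\le h$, it follows that the chains with at most $a$ pairs correspond bijectively to the sets of size $a$. The number of chains with exactly $j$ pairs is $c_j=N_j-N_{j-1}\ge1$ for $0\le j\le h$, where $N_{-1}=0$.

Each matched pair consists of an irrelevant $s$ and a relevant $r$ with $\rho_s\ge\rho_r$. If $\nu(Y)\ge1$, averaging $\mathbf e_r-\mathbf e_s$ over these disjoint pairs gives $\mathbf z\in Z_Y$ with
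$$
\langle\boldsymbol\rho,\mathbf z\rangle\le0,\qquad\|\mathbf z\|^2=2/\nu(Y). \tag{6}
$$

**Cutting** Let $g(Y)=\min_{r\in Y,s\notin Y}(\rho_r-\rho_s)$. Using the minimizing pair in (4) gives
$$
\Delta(Y)\ge\big[C(\gamma-g(Y))-C^2/2\big]_+ . \tag{7}
$$
To *cut* a ranking at $\sigma>0$, divide $1,\dots,k$ into blocks at every gap $\rho_r-\rho_{r+1}\ge\sigma$. Then list the blocks in order of decreasing score, keeping the given ranking within each block. This operation has two properties.

- If $g(Y)\ge\sigma$, the result is correct for $Y$, because $Y$ is a union of initial blocks.
- If $g(Y)>-\sigma$, a ranking correct for $Y$ stays correct, because no irrelevant label lies in an earlier block than a relevant one.

## 3 Derived Prediction Rules

We present three rules, which prove parts (a), (b) and (c) of Theorem 1 in turn. Part (d) is proved in Appendix C.

**Rule I: a minimum chain cover** Give each set the weight $w(Y)=[1-\Delta(Y)/\phi(1)]_+$, and draw the ranking supplied by Dilworth's theorem with $\mu=1$.

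**Lemma 3** *Rule I is well defined and attains $\phi(1)$.*

**Proof** It suffices to show that an antichain of $J$ sets of positive weight has total weight at most one. This is clear for $J=1$. For $J\ge2$, let $\tau^\star$ attain $\phi(1)$. Substitute into (4) the vectors of Lemma 2 and $\tau=\tau^\star(J-1)/J$. The terms involving $\boldsymbol\rho$ cancel in the sum, so
$$
\sum_Y\Delta(Y)\ge J\gamma\tau-\frac{\tau^2J^2}{4(J-1)}=(J-1)\,\phi(1).
$$
The total weight is therefore at most $J-(J-1)=1$. ■

**Rule II: a random bracket chain** Rule I does not exploit the larger dual increase that (6) offers when many pairs are inverted. The second rule does. Assume $C\le\gamma$. For larger $C$ we run the rule with $\gamma$ in place of $C$, which is valid because $\Delta$ is nondecreasing in $C$.

Put $u_0=4$ and $u_j=2/j$ for $1\le j\le h$, and define
$$
S_a=\sum_{j=0}^ac_ju_j,\qquad
\lambda_{\rm II}=\min_{1\le a\le h}\frac{N_a\gamma C-S_aC^2/4}{N_a-1},\qquad
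\pi_j=\Big[1-\frac{\gamma C-u_jC^2/4}{\lambda_{\rm II}}\Big]_+ . \tag{8}
$$
Draw a bracket chain so that each chain with $j$ pairs has probability at least $\pi_j$. Take a ranking correct for that chain, and cut it at an independent $\sigma$ uniform on $[C/2,\gamma-C/2]$.

**Lemma 4** *Rule II is well defined and attains $\lambda_{\rm II}\ge\max\{\phi(2),\Lambda_3(C)\}$. Moreover, $S_h=(4+o(1))N_h/k$ as $k\to\infty$.*

Appendix A contains the proof.

**Rule III: an asymptotically optimal cover** Fix $\varepsilon\in(0,1]$, and let $\kappa=1+\varepsilon$, $\kappa'=1+\varepsilon/2$ and $\lambda=\Lambda_\kappa(C)$. Here and in Appendix B, "large $k$" means larger than a bound that depends only on $\varepsilon$.

If $\kappa v_1C>2\gamma$, use Rule I. Otherwise $\phi(\kappa v_a)=\gamma C-\kappa v_aC^2/4$ for all $a$. Define $A>0$ and $B\in\mathbb R$ by
$$
\lambda=AC^2/4=\gamma C-BC^2/4 .
$$
Rearranging (3) gives
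$$
A\ge N_a(\kappa v_a-B)\qquad(1\le a\le h). \tag{9}
$$
If $B\ge1$, use Rule I. If $B\le4\kappa'/k$, use Rule II.

**Lemma 5** *For large $k$, the rule chosen in each of these three cases attains $\lambda$.*

There remains the range $4\kappa'/k<B<1$. Define
$$
d(Y)=\min_{\mathbf z\in Z_Y}\ \|\mathbf z\|^2+\frac4C\langle\boldsymbol\rho,\mathbf z\rangle .
$$
Taking $\tau=C$ in (4) shows that
$$
\Delta(Y)\ge\lambda\Big(1-\frac{d(Y)-B}A\Big). \tag{10}
$$
Call $Y$ *hard* if $B<d(Y)\le4$. The next lemma is the main step.

**Lemma 6** *Suppose that $k$ is large, $4\kappa'/k<B<1$, and (9) holds. Then there is a random ranking that is correct for each hard $Y$ with probability at least $(d(Y)-B)/A$.*

Both lemmas are proved in Appendix B. Rule III draws the ranking of Lemma 6 and cuts it at $C/2$. To verify (5), note that $d(Y)\le2+4g(Y)/C$.

- If $d(Y)\le B$, then $\Delta(Y)\ge\lambda$ by (10).
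- If $d(Y)>4$, then $g(Y)>C/2$, so the cut ranking is always correct for $Y$.
- If $Y$ is hard, then $d(Y)>0$ gives $g(Y)>-C/2$. Cutting preserves correctness, and (5) follows from Lemma 6 and (10).

Thus Rule III attains $\Lambda_{1+\varepsilon}(C)$.

## 4 Efficient Implementations

We count arithmetic operations and random draws at unit cost. Computing the scores and updating the vectors $\boldsymbol\theta_r$ are common to all the rules and to [14], and are not counted. Problem (4) is the soft projection problem of [13], which is solved in polynomial time by sorting. The value $d(Y)$ is found by two Euclidean projections onto simplices.

**An implementation of Rule I** By (6), every set with $\nu(Y)\ge2$ has $\Delta(Y)\ge\phi(1)$, and so has weight zero. The other sets lie on $N_1=k$ bracket chains. The flow problem therefore involves at most $k(k+1)$ sets.

**An implementation of Rule II** The numbers $\pi_j$ are nonincreasing and do not depend on the trial. Put $\pi_{h+1}=0$. Choose $a\in\{0,\dots,h\}$ with probability $N_a(\pi_a-\pi_{a+1})$. These probabilities sum to $\sum_jc_j\pi_j\le1$, and the remainder is given to $a=0$. Draw a uniform set of size $a$ and match its brackets. A given chain with $j$ pairs is reached with probability at least $\sum_{a\ge j}(\pi_a-\pi_{a+1})=\pi_j$.

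A ranking correct for the chain lists the matched ones, then the unmatched labels in their original order, then the matched zeros. Appendix A uses only the zero step and the steps $\tau=C$ behind (6) and (7), so the update may take the best of these three. After sorting the scores, a trial takes $O(k)$ time.

**An implementation of Rule III** Appendix B uses two samplers. The first draws a number of thresholds that depends only on $\varepsilon$, followed by $k$ independent bits. The second draws the states of a bounded number of labels and solves one flow problem. The sets in that problem are found by testing at most $(k+1)2^{2D+3}$ explicit candidates, where $D$ is bounded in terms of $\varepsilon$. For large $k$ this number is at most $k^2$, so the degree of the running time does not depend on $\varepsilon$.

## 5 Worst-Case Mistake Counts

We now convert Theorem 1 into minimax statements. Consider the sequences that admit a competitor with complexity at most $\gamma^2U$ and cumulative hinge loss at most $\gamma L$. Let $\mathcal M(U,L)$ be the minimax value of $\mathbb E[M]$ on these sequences in the Euclidean case. All the upper bounds below hold for every $F$ satisfying (1).

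The lower bounds use trials of *type* $(a,g)$, where $1\le a\le h$ and $g\in[0,1]$, constructed in Appendix C. Such a trial causes at least $1-1/N_a$ expected mistakes, and uses $g^2/v_a$ of the budget $U$ and $1-g$ of the budget $L$. This suggests the quantity
$$
\overline M(U,L)=\max\Big\{\sum_{a=1}^hm_a\Big(1-\frac1{N_a}\Big)\ :\ \sum_a\frac{m_ag_a^2}{v_a}\le U,\ \ \sum_am_a(1-g_a)\le L\Big\},
$$
where the maximum is over real $m_a\ge0$ and $g_a\in[0,1]$.

**Corollary 1** *For all $U,L>0$,*
$$
\overline M(U,L)-2\ \le\ \mathcal M(U,L)\ \le\ \overline M(\kappa U,L).
$$
*Here $\kappa=3$ is valid for every $k$, and $\kappa=1+\varepsilon$ is valid for $k\ge k_0(\varepsilon)$.*

**Proof** Fix optimal values $g_a$. What remains is a linear program with two constraints, so some optimum has at most two nonzero $m_a$. Rounding them down gives the lower bound.

The program for $\overline M(\kappa U,L)$ is that for $\overline M(U,L)$ with $\kappa v_a$ in place of $v_a$. It is convex in the variables $(m_a,m_ag_a)$, its value is finite, and the origin satisfies both budgets strictly. Lagrange duality gives $\xi,\eta\ge0$ such that $\overline M(\kappa U,L)=\xi U+\eta L$ and
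$$
1-\frac1{N_a}\le\frac{\xi g^2}{\kappa v_a}+\eta(1-g)\qquad\text{for all }a\text{ and all }g\in[0,1].
$$
Taking $g=1$ and $g=0$ shows that $\xi,\eta>0$. Put $\lambda=\gamma^2/\xi$ and $C=\gamma\eta/\xi$. By the elementary identity
$$
\phi(v)=\min_{0\le g\le1}\big(\gamma^2g^2/v+C\gamma(1-g)\big), \tag{11}
$$
the displayed inequalities say that $\lambda\le\Lambda_\kappa(C)$. Theorem 1 now gives $\mathbb E[M]\le(\gamma^2U+C\gamma L)/\lambda=\xi U+\eta L$. ■

**Corollary 2**

*(i) For every $k$, $\ U-1<\mathcal M(U,0)\le U$.*

*(ii) Fix $\alpha>0$ that is not an even integer. If $U\ge1$ and $L=k^\alpha U$, then as $k\to\infty$,*
$$
\mathcal M(U,L)=L+(1+o(1))\sqrt{\frac{UL}{\lceil\alpha/2\rceil}} .
$$

*(iii) Rule II with $C=4\gamma/S_h$ guarantees $\mathbb E[M]\le L+S_hU/4$ for all $U$ and $L$ simultaneously. The coefficient $S_h/4$ equals $(1+o(1))N_h/k$, and no algorithm has such a guarantee with a coefficient below $N_h/k$.*

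**Proof** (i) Use Rule I with $C=2\gamma$. For the lower bound use $\lfloor v_1U\rfloor$ trials of type $(1,1)$, and note that $1-1/N_1=1/v_1$.

(ii) Let $a=\lceil\alpha/2\rceil$, so that $a-1<\alpha/2<a$. For large $k$, the choice $m_a=L+\sqrt{v_aUL}$ and $g_a=\sqrt{v_aU/m_a}$ is feasible for $\overline M(U,L)$. Since $m_a/N_a=o(\sqrt{UL})$ and $v_a\to1/a$, Corollary 1 gives the lower bound.

For the upper bound take $C=2\gamma\sqrt{aU/L}$ and $\kappa=1+\varepsilon$. For $j<a$ we have $C/\gamma=o(1/N_j)$, so term $j$ of (3) is eventually at least $\gamma C$. Each term with $j\ge a$ is at least $\gamma C-\kappa v_aC^2/4$. Hence
$$
\mathbb E[M]\le\frac{L+\gamma U/C}{1-\kappa v_aC/(4\gamma)}=L+\Big(\frac{1+\kappa}2+o(1)\Big)\sqrt{UL/a},
$$
and $\varepsilon$ is arbitrary.

(iii) We have $C\le\gamma$ and $S_aC^2/4\le\gamma C$ for all $a$, so (8) gives $\lambda_{\rm II}\ge\gamma C$. The guarantee and the estimate of $S_h$ follow from Lemma 4. Conversely, suppose that $\mathbb E[M]\le L+bU$ always holds. Trials of type $(h,2/N_h)$ give $1/N_h\le4b/(v_hN_h^2)$. Thus $b\ge v_hN_h/4\ge N_h/k$. ■

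With the best choice of $C$, the bound of [14] is $M\le L+U+\sqrt{U^2+2UL}$. Table 1 compares it with Corollary 2.

Table 1: Bounds on the number of mistakes in excess of $L$.

| Regime | Bound of [14] | This paper, with matching lower bound |
|---|---|---|
| $L=0$ | $2U$ | $U$ |
| $L=k^\alpha U$, $\alpha/2\notin\mathbb Z$ | $(1+o(1))\sqrt{2UL}$ | $(1+o(1))\sqrt{UL/\lceil\alpha/2\rceil}$ |
| uniformly in $L$ | unbounded | $(1+o(1))\binom k{\lfloor k/2\rfloor}U/k$ |

## A Proof of Lemma 4

We may assume $C\le\gamma$. Indeed, for $C>\gamma$ we have $\phi(2)=\gamma^2/2\ge\Lambda_3(C)$, so the case $C=\gamma$ suffices.

**The size of $\lambda_{\rm II}$** Write $\psi_a(\tau)=(N_a\gamma\tau-S_a\tau^2/4)/(N_a-1)$. Since $S_a\le2(N_a+1)$, for $0\le\tau\le\gamma$ we have
$$
\psi_a(\tau)\ge\gamma\tau-\frac{\tau^2}2+\frac{\tau(\gamma-\tau)}{N_a-1}.
$$
In particular, $\lambda_{\rm II}\ge\phi(2)>0$ and $\psi_a(\gamma)\ge\gamma^2/2$.

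We next show by induction that $S_a\le3v_aN_a$. For $a=1$ this reads $2k+2\le3k^2/(k-1)$. Let $a\ge2$ and $b=k-a\ge a$. We have $S_a=S_{a-1}+2(N_a-N_{a-1})/a$ and $N_{a-1}=aN_a/(b+1)$, so the induction step reduces to
$$
1+\frac3{a-1}+\frac{3a}{b+1}\le\frac{b+1}a+3+\frac3b .
$$
At $b=a$ this is $6/(a^2-1)\le4/a$, which holds. Increasing $b$ by one decreases the left side and changes the right side by $1/a-3/(b(b+1))\ge0$. This completes the induction.

Let $\tau_a\le C$ attain $\phi(3v_a)$. Then $\psi_a(\tau_a)\ge\Lambda_3(C)$, and also $\psi_a(\gamma)\ge\gamma^2/2\ge\Lambda_3(C)$. Since $\psi_a$ is concave and $\tau_a\le C\le\gamma$, we obtain $\psi_a(C)\ge\Lambda_3(C)$. Thus $\lambda_{\rm II}\ge\Lambda_3(C)$.

**The distribution exists** Write $\lambda=\lambda_{\rm II}$ and $f_j=\gamma C-u_jC^2/4$. The $f_j$ are increasing, and $f_0=C(\gamma-C)\ge0$. Suppose some $\pi_j$ is positive, and let $a$ be the last such index. Then
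$$
\sum_jc_j\pi_j=N_a-\frac{N_a\gamma C-S_aC^2/4}\lambda\le1,
$$
by (8) if $a\ge1$ and by $f_0\ge0$ if $a=0$. It follows that
$$
\lambda(1-\pi_j)\le f_j\quad(j\ge0),\qquad\lambda\pi_j\le\lambda(1-\pi_0)\le f_0\quad(j\ge1). \tag{12}
$$

**The rule attains $\lambda$** The interval of $\sigma$ has length $f_0/C$. So for every $g$,
$$
f_0\Pr[\sigma>g]\le C[\gamma-C/2-g]_+,\qquad f_0\Pr[\sigma\le g]\le C[g-C/2]_+ .
$$
Suppose $\nu(Y)=0$, and let $g=g(Y)\ge0$. An error requires both that $\sigma>g$ and that the chain of $Y$ is not drawn. By (12) and (7),
$$
\lambda\Pr[\text{error}]\le f_0\Pr[\sigma>g]\le C[\gamma-C/2-g]_+\le\Delta(Y).
$$
Suppose $\nu(Y)=j\ge1$, and let $g=-g(Y)\ge0$. The ranking is correct if the chain of $Y$ is drawn and $\sigma>g$. Hence
$$
\lambda\Pr[\text{error}]\le\lambda(1-\pi_j)+\lambda\pi_j\Pr[\sigma\le g]\le f_j+C[g-C/2]_+ .
$$
If $g\le C/2$, the right side is $f_j$, which is at most $\Delta(Y)$ by (6). Otherwise it is at most $C(\gamma+g)-C^2/2$, which is at most $\Delta(Y)$ by (7).

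**The size of $S_h$** Every $u_j$ is at least $4/k$, so $S_h\ge4N_h/k$. For large $k$ let $j_0=\lfloor k/2-k^{2/3}\rfloor$. Then $S_h\le4N_{j_0}+2N_h/j_0$. Hoeffding's inequality gives $N_{j_0}\le2^ke^{-2k^{1/3}}\le(k+1)e^{-2k^{1/3}}N_h$. Therefore $S_h=(4+o(1))N_h/k$. ■

## B The Asymptotically Optimal Rule

### B.1 Proof of Lemma 5

Suppose $\kappa v_1C>2\gamma$, and put $u=1/(\kappa v_1)$. The choice $\tau=2\gamma u\le C$ gives $\phi(1)\ge\gamma^2u(2-u)$. As $k\to\infty$, the factor $u(2-u)$ tends to $(2-1/\kappa)/\kappa>1/\kappa$. So $\phi(1)\ge\gamma^2/\kappa\ge\lambda$ for large $k$.

If $B\ge1$, then $\lambda\le\gamma C-C^2/4\le\phi(1)$.

Suppose $B\le4\kappa'/k$. By (9) with $a=h$,
$$
A\ge\frac{2\varepsilon N_h}k+N_h\Big(\frac{4\kappa'}k-B\Big).
$$
Consequently $4\gamma/C=A+B\ge2\varepsilon N_h/k$, and $C\le\gamma$ for large $k$. By (8), the inequality $\lambda\le\lambda_{\rm II}$ is equivalent to $S_a-N_aB\le A$ for all $1\le a\le h$. Since $u_j\ge4/k$,
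$$
S_a-N_aB=\sum_{j\le a}c_j\Big(u_j-\frac4k\Big)+N_a\Big(\frac4k-B\Big)\le\Big(S_h-\frac{4N_h}k\Big)+N_h\Big(\frac{4\kappa'}k-B\Big).
$$
The first term on the right is $o(N_h/k)$ by Lemma 4. The right side is therefore at most $A$ for large $k$. ■

### B.2 Proof of Lemma 6

Fix the constants
$$
q=\lceil8/\varepsilon\rceil,\qquad\delta=1-\frac{(1+1/q)^2}{\kappa'}>0,\qquad a_0=\lceil4(q+3)/\delta\rceil .
$$
The ratio $\kappa'/B$ measures how far a hard set can be from a prefix $[i]=\{1,\dots,i\}$. When the ratio is large, we can afford to lose a polynomial factor in the probabilities. When it is bounded, we need the exact leading constant.

#### Case 1: $\kappa'/B>a_0+1$

Put $V_j=1/v_j=j(k-j)/k$, and let $a\le h$ be the largest index with $V_a\le\kappa'/B$. For large $k$ we have $a\ge a_0$, because $V_j\le j$. Hence $V_a\ge a/2\ge q$. Consecutive $V_j$ differ by at most one, and $\kappa'/B<k/4\le V_h+1$. Together with (9), this gives
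$$
\frac{\kappa'}B\le V_a+1\le\Big(1+\frac1q\Big)V_a,\qquad A\ge N_a(\kappa-\kappa')v_a\ge\frac{2\varepsilon N_a}k. \tag{13}
$$

**Hard sets are close to monotone vectors** Let $\mathbf y$ be the indicator vector of a hard set $Y$, and let $\mathbf s$ be its Euclidean projection onto the cone of nonincreasing vectors. We use two standard properties of this projection [9, Ch. 1]. On each of its level sets, $\mathbf s$ equals the average of $\mathbf y$. Also, $\mathbf y-\mathbf s$ has a nonpositive inner product with every nonincreasing vector.

The first property gives $\mathbf s\in[0,1]^k$ and
$$
V:=\|\mathbf y-\mathbf s\|^2=\sum_rs_r(1-s_r)=\sum_{r\in Y}(1-s_r)=\sum_{r\notin Y}s_r .
$$
If $V>0$, then $(\mathbf y-\mathbf s)/V\in Z_Y$, and the second property gives $d(Y)\le1/V$. In all cases, therefore, $V<1/B$.

We now discretize the fit, as is done in online isotonic regression [7]. Round each $s_r$ to the nearest multiple $\tilde s_r$ of $1/q$, breaking ties upward. Then $|s_r-\tilde s_r|\le\min\{1/(2q),s_r,1-s_r\}$, so $(s_r-\tilde s_r)^2\le s_r(1-s_r)/q$. The vector $\mathbf s-\tilde{\mathbf s}$ is constant on the level sets of $\mathbf s$, and hence is orthogonal to $\mathbf y-\mathbf s$. By (13),
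$$
\|\mathbf y-\tilde{\mathbf s}\|^2\le(1+1/q)V\le(1-\delta)V_a. \tag{14}
$$
Being nonincreasing, $\tilde{\mathbf s}$ is the average of the indicator vectors of $q$ prefixes, some of which may be empty.

**The sampler** Let $p=a/k\le\frac12$ and $\beta=\beta(p)$, where $\beta(s)=\ln\big((1-s)/s\big)/(1-2s)$ and $\beta(\frac12)=2$. Draw $q$ independent uniform prefixes from $[0],\dots,[k]$, and let $\hat{\mathbf s}$ be the average of their indicators. Draw independent bits $\hat y_r$ with probabilities proportional to $\exp(-\beta(\hat y_r-\hat s_r)^2)$. Rank the labels with $\hat y_r=1$ first.

The normalizing constant of one bit is $Q(s)=e^{-\beta s^2}+e^{-\beta(1-s)^2}$. Its maximum on $[0,1]$ is at $s=p$. This is a form of the Kearns–Saul inequality [6], and we include the short argument. The function $Q$ is symmetric about $\frac12$. On $(0,\frac12)$ its derivative has the sign of $\beta(s)-\beta$, and $\beta(s)=2\operatorname{artanh}(1-2s)/(1-2s)$ is decreasing there.

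Direct substitution gives $\ln Q(p)=\operatorname{Ent}(p)-\beta p(1-p)$, where $\operatorname{Ent}$ is the binary entropy in nats. The standard estimate $e^{k\operatorname{Ent}(a/k)}\le(k+1)N_a$ yields $Q(p)^k\le(k+1)N_ae^{-\beta V_a}$. Since $\hat{\mathbf s}=\tilde{\mathbf s}$ with probability at least $(k+1)^{-q}$, (14) gives
$$
\Pr[\hat{\mathbf y}=\mathbf y]\ge\frac{e^{\delta\beta V_a}}{(k+1)^{q+1}N_a}.
$$

For $p\le\frac12$ we have $-\ln(1-p)\le2p\ln2\le2p\ln(1/p)$, which implies $\beta\ge\ln(1/p)$. Thus $\beta V_a\ge\frac a2\ln(k/a)$. The last expression is concave in $a$. Checking the endpoints of $[a_0,k/2]$ shows that it is at least $\frac{a_0}4\ln(k+1)$ for large $k$. By the choice of $a_0$ and by (13), for large $k$,
$$
\Pr[\hat{\mathbf y}=\mathbf y]\ge\frac{(k+1)^2}{N_a}\ge\frac{2k}{\varepsilon N_a}\ge\frac4A\ge\frac{d(Y)-B}A .
$$

#### Case 2: $\kappa'/B\le a_0+1$

Since $B<1$, there is an integer $a$ with $1\le a\le a_0$ and
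$$
\frac{\kappa'}{a+1}\le B<\frac{\kappa'}a .
$$
For large $k$ we have $a\le h$. As $v_a\ge1/a$, (9) gives
$$
A\ge N_a\Big(\frac{\kappa'}a-B\Big)+\frac{\varepsilon N_a}{2a}. \tag{15}
$$
Let $K=4(a+1)$, and let $D>K$ be the least integer with $1+\sqrt{K/(D-K)}\le\sqrt{\kappa'}$.

**Outliers** Call $\{1,2\},\{3,4\},\dots,\{2h-1,2h\}$ the *couples*. For $0\le i\le k$, let $W_i$ be the union of the couples that meet $(i-D,i+D]$, together with the label $k$ if $k$ is odd. Then $|W_i|\le2D+3$.

Let $Y$ be hard. By (6), $\nu(Y)<2/B\le2(a+1)$. On its unmatched labels $Y$ agrees with a prefix, so $|Y\triangle[i]|\le K$ for some $i$. Let $i=i(Y)$ be the least such index. The *outliers* of $Y$ are
$$
O(Y)=(Y\triangle[i])\setminus W_i .
$$
We assign a vector to each outlier $r$.

- If $r>i+D$, then $r$ is relevant. Take $\mathbf e_r$ minus the uniform probability vector on $(i,i+D]\setminus Y$.
- If $r\le i-D$, then $r$ is irrelevant. Take the uniform probability vector on $(i-D,i]\cap Y$ minus $\mathbf e_r$.

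In both cases the interval lies in $[k]$, and the uniform vector is supported on at least $D-K$ labels. Each assigned vector lies in $Z_Y$ and has a nonpositive inner product with $\boldsymbol\rho$. Let $\mathbf o_Y$ be their sum.

The vector $\mathbf o_Y$ is a $\pm1$ vector on $O(Y)$ plus a remainder of norm at most
$$
|O(Y)|/\sqrt{D-K}\le(\sqrt{\kappa'}-1)\sqrt{|O(Y)|}.
$$
By the triangle inequality, every $\mathbf w$ that vanishes on $O(Y)$ satisfies
$$
\|\mathbf o_Y+\mathbf w\|^2\le\kappa'\big(|O(Y)|+\|\mathbf w\|^2\big). \tag{16}
$$
If $O(Y)\ne\emptyset$, the vector $\mathbf o_Y/|O(Y)|$ shows that $d(Y)\le\kappa'/|O(Y)|$. Since $d(Y)>\kappa'/(a+1)$, a hard set has at most $a$ outliers.

**Signatures** The *signature* of a hard set $Y$ lists the couples that meet $O(Y)$, together with the restriction of $Y$ to them. Let $\mathcal H_\Sigma$ be the family of hard sets with signature $\Sigma$. A member is determined by $i(Y)$ and $Y\cap W_{i(Y)}$, so there are at most $(k+1)2^{2D+3}$ candidates for membership.

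A couple that meets $O(Y)$ is disjoint from $W_{i(Y)}$, so it lies on one side of $i(Y)$. If the signature has $a$ couples, each holds exactly one outlier, and hence exactly one relevant label. Call a signature of this form *full*. There are $2^a\binom ha\le N_a$ full signatures, since each is determined by its $a$ relevant labels. Every other signature has fewer than $a$ couples and is called *short*. There are at most $a(2k)^{a-1}$ short signatures.

Give each hard set the weight $d(Y)-B\in(0,4]$. We bound the weight of an antichain $\mathcal A\subseteq\mathcal H_\Sigma$.

**Full signatures** Let $J=|\mathcal A|\ge1$ and $u=1-1/J$. Take the vectors $\mathbf z_Y$ of Lemma 2, or $\mathbf z_Y=\mathbf 0$ if $J=1$. The members of $\mathcal A$ agree on the couples of $\Sigma$, so $\mathbf z_Y$ vanishes on $O(Y)$. Since $\mathbf o_Y$ is a sum of $a$ elements of $Z_Y$,
$$
\boldsymbol\zeta_Y=\frac{\mathbf o_Y+u\mathbf z_Y}{a+u}\in Z_Y,\qquad\sum_{Y\in\mathcal A}\langle\boldsymbol\rho,\boldsymbol\zeta_Y\rangle\le0 .
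$$
Lemma 2 gives $u^2\sum_Y\|\mathbf z_Y\|^2\le Ju$. By (16),
$$
\sum_{Y\in\mathcal A}d(Y)\le\sum_{Y\in\mathcal A}\|\boldsymbol\zeta_Y\|^2\le\frac{\kappa'(Ja+Ju)}{(a+u)^2}=\frac{\kappa'J}{a+u}.
$$
Using $J(1-u)=1$ and $B\ge\kappa'/(a+1)$, we conclude that
$$
\sum_{Y\in\mathcal A}(d(Y)-B)\le\frac{\kappa'}{(a+u)(a+1)}-J\Big(B-\frac{\kappa'}{a+1}\Big)\le\frac{\kappa'}a-B .
$$
Put $\mu_\Sigma=\kappa'/a-B$ for every full signature.

**Short signatures** Suppose $Y,Y'\in\mathcal H_\Sigma$ agree on the label $k$ and $i(Y')\ge i(Y)+2D+2$. We claim that $Y\subseteq Y'$. The two sets agree on the couples of $\Sigma$. Any other label $r\in Y$ with $r\ne k$ satisfies
$$
r\le i(Y)+D+1\le i(Y')-D-1.
$$
So $r$ lies in $[i(Y')]\setminus W_{i(Y')}$. It is not an outlier of $Y'$, and therefore $r\in Y'$.

Consequently, among the members of $\mathcal A$ that agree on the label $k$, the index $i(Y)$ takes at most $2D+2$ values. Hence $|\mathcal A|\le J_0:=2(2D+2)2^{2D+3}$, and the weight of $\mathcal A$ is at most $\mu_\Sigma:=4J_0$.

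**The sampler** Choose each full or short signature $\Sigma$ with probability $\mu_\Sigma/A$. This is possible for large $k$, because
$$
\sum_\Sigma\mu_\Sigma\le N_a\Big(\frac{\kappa'}a-B\Big)+4J_0a(2k)^{a-1}\le A .
$$
The last step uses (15), the bound $N_a\ge(k/a)^a$, and the fact that $a$ and $J_0$ are bounded in terms of $\varepsilon$. With the remaining probability, output any ranking.

Given $\Sigma$, draw the ranking that Dilworth's theorem supplies for $\mathcal H_\Sigma$ with $\mu=\mu_\Sigma$. It is correct for a hard set $Y$ of signature $\Sigma$ with overall probability at least
$$
\frac{\mu_\Sigma}A\cdot\frac{d(Y)-B}{\mu_\Sigma}=\frac{d(Y)-B}A . \qquad\blacksquare
$$

## C The Lower Bounds

We prove Theorem 1(d) using the standard device of orthogonal instances.

**Randomized algorithms** A trial of type $(a,g)$ presents $\mathbf x^t=\mathbf e_t/\sqrt2$ and an independent uniform set $Y^t$ of size $a$. A ranking is correct for at most one set of this size. Every learner therefore errs with probability at least $1-1/N_a$.

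Let $\mathbf z$ equal $1/a$ on $Y^t$ and $-1/(k-a)$ elsewhere, so that $\|\mathbf z\|^2=v_a$. Set coordinate $t$ of $\boldsymbol\omega_r$ to $\sqrt2\,\gamma gz_r/v_a$. This affects no other trial and gives margin $\gamma g$ on trial $t$. Whatever $Y^t$ is, the trial contributes $\gamma^2g^2/v_a$ to the complexity and $\gamma(1-g)$ to the hinge loss.

Apply (2) to $m$ such trials and average over the sets $Y^t$. Dividing by $m$ gives
$$
\lambda\Big(1-\frac1{N_a}\Big)\le\frac{\gamma^2g^2}{v_a}+C\gamma(1-g).
$$
Minimizing over $g$ by (11), and then over $a$, yields $\lambda\le\Lambda_1(C)$. Since $m$ is arbitrary, an additive constant in (2) would not change this conclusion.

**Deterministic algorithms** Fix $\eta\in(0,1)$ and present $\mathbf x^t=(\sqrt{1-\eta}\,\mathbf e_t+\sqrt\eta\,\mathbf e_{m+1})/\sqrt2$ for $t\in[m]$. A ranking errs on at least one of $\{1\}$ and $\{2\}$. Choose such a set as $Y^t$, so that $M=m$.

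The competitor uses coordinate $t$ to give labels $1$ and $2$ the scores $\pm\gamma g/2$, with the positive score on the relevant label. This costs $\gamma^2g^2/(2(1-\eta))$ in complexity per trial. It uses coordinate $m+1$ to give every other label the score $-\gamma$, at a total cost independent of $m$. Its hinge loss is $\gamma(1-g)$ on every trial.

Dividing (2) by $m$, letting $m\to\infty$ and applying (11) gives $\lambda\le\phi(2(1-\eta))$. Letting $\eta\to0$ gives $\lambda\le\phi(2)$. ■
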